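# THE EXACT WORST-CASE REGRET OF LIANG'S EMPIRICAL BAYES RULE FOR SELECTING THE BEST NEGATIVE BINOMIAL POPULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liang (1989) used antitonic and isotonic regression to construct an empirical Bayes rule for selecting the best of $k$ negative binomial populations with independent unknown priors, each observed until its $r$th failure. He proved that its regret tends to zero. We determine how far this conclusion can be improved. For fixed $r$ and $n\ge k\ge2$, where $n$ is the number of past stages, the largest regret of the rule over all such priors has exact order $(k/n)^{1/\beta}$, with $\beta=\max\{2,\,1+r/2,\,2r/3\}$. The best order attainable by any rule is $(k/n)^{1/2}$. Thus Liang's rule attains the minimax rate if and only if $r\le2$. For $r\ge3$ we also construct a single prior under which its regret is, for infinitely many $n$, at least $n^{-1/\beta}$ divided by a power of $\log n$.

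## 1. INTRODUCTION

Suppose that each of $k$ treatments is applied until it has failed $r$ times, and that one treatment must then be chosen from the numbers of successes. When this choice recurs, with success probabilities drawn afresh from fixed but unknown priors, the earlier counts carry information about the Bayes rule. Following Robbins (1956), a rule that uses $n$ earlier stages is judged by its regret, the excess of its risk over the Bayes risk.

Gupta and Liang (1988) treated the corresponding binomial problem. For the negative binomial problem, Liang (1989) smoothed the rescaled frequencies by antitonic regression, smoothed their ratios by isotonic regression, and selected the population with the largest fitted ratio. He showed that the regret tends to zero under every product prior. We know of no earlier rate for this rule. In two-action problems for discrete exponential families, Liang (1988) had obtained exponentially small regret for a fixed prior.

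Recent work on sharp regret bounds mainly concerns estimation. Polyanskiy and Wu (2021) found minimax rates in the Poisson model. Jana, Polyanskiy, Teh and Wu (2023) attained them with a monotone estimator, and indicated a negative binomial version. Closest in spirit to this paper is Shen and Wu (2022), who showed that Robbins' Poisson estimator is polynomially suboptimal under heavy-tailed priors. Coey and Hung (2022) bounded the regret for selecting a fixed fraction of many normal populations.

In this paper we find the exact order of the worst-case regret of Liang's rule over product priors. His estimator is undefined when all past counts of a population are zero, and we set it to zero there. For $n\ge k\ge 2$, up to constants depending only on $r$, the orders are as follows.

| | $r=1,2$ | $3\le r\le6$ | $r\ge6$ |
|---|---|---|---|
| Liang's rule | $(k/n)^{1/2}$ | $(k/n)^{2/(r+2)}$ | $(k/n)^{3/(2r)}$ |
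| Best possible | $(k/n)^{1/2}$ | $(k/n)^{1/2}$ | $(k/n)^{1/2}$ |

The first row is the main result. It makes Liang's convergence uniform in the prior, with an exponent that changes form twice and tends to zero as $r$ grows. Monotone density estimates are known to be irregular at the origin (Woodroofe and Sun, 1993). Here a shortage of rare small counts depresses the first regression near the origin, and the second regression carries that error to the counts that actually occur. The second row is a benchmark, attained by a differently weighted monotone rule.

Section 2 formulates the problem and Section 3 describes the two rules. Section 4 proves the upper bounds. Section 5 proves the matching lower bounds and constructs the fixed prior.

## 2. FORMULATION OF THE PROBLEM

Fix integers $r\ge1$ and $k\ge2$. The success probabilities $p_1,\dots,p_k$ have prior $G=\prod G_i$ on $(0,1)^k$. Given these, $X_1,\dots,X_k$ are independent, with
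$$P\{X_i=x\mid p_i\}=a(x)p_i^x(1-p_i)^r,\qquad a(x)=\binom{x+r-1}{r-1},\quad x=0,1,\dots.$$
Selecting population $i$ incurs the loss $\max_jp_j-p_i$. Put
$$h_i(x)=\int p^x(1-p)^r\,dG_i(p),\qquad f_i=ah_i,\qquad \varphi_i(x)=h_i(x+1)/h_i(x).$$
Then $f_i$ is the marginal probability function of $X_i$, and $\varphi_i(X_i)$ is the posterior mean of $p_i$. An empirical Bayes rule $d_n$ selects an index $\hat\imath$ using $(X_1,\dots,X_k)$ and $n$ independent past copies of this vector. Its regret is
$$R(G,d_n)=E\big[\max_i\varphi_i(X_i)-\varphi_{\hat\imath}(X_{\hat\imath})\big].\tag{2.1}$$

Throughout, $\beta=\max\{2,1+r/2,2r/3\}$, and $\sup_G$ ranges over product priors. Positive constants $C,c$ may change from line to line. They depend only on $r$, as do those implicit in $\asymp$.

When discussing one population we drop the index $i$ and write $\lambda=1-\varphi$. Both $h$ and $\lambda$ are positive and nonincreasing, the latter by the Cauchy–Schwarz inequality. The function $a$ is nondecreasing, and
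$$a(x)\asymp(x+1)^{r-1},\qquad \varphi(x)f(x)\le f(x+1)\le rf(x),\tag{2.2}$$
$$h(u)-h(v)=\sum_{u\le y<v}\lambda(y)h(y).\tag{2.3}$$

**Remark 2.1.** The loss lies in $[0,1]$. Hence, if the total variation distances between $G_i$ and $G_i'$ sum to $\gamma$, coupling gives
$$|R(G,d_n)-R(G',d_n)|\le(n+2)\gamma.$$
We shall also allow $G_i$ to have an atom of mass less than one at zero. The facts above remain valid. The value of $\sup_GR(G,d_n)$ is unchanged, because moving the atom to $p$ and letting $p\downarrow0$ recovers the risk of every rule, uniformly in the rule, for fixed $n$ and $k$.

## 3. THE TWO EMPIRICAL BAYES SELECTION RULES

Let $f_n$ be the empirical probability function of the past counts of one population, and let $T$ be their maximum. Put $h_n=f_n/a$ and $e=h_n-h$.

Let $h^*$ be the antitonic regression of $h_n(0),\dots,h_n(T)$ with equal weights, extended by zero beyond $T$. It is positive up to $T$. Let $\varphi^*$ be the isotonic regression of $h^*(x+1)/h^*(x)$, $0\le x<T$, with weights $h^*(x)$. For $x\ge T$ put $\varphi^*(x)=\varphi^*(T-1)$, and put $\varphi^*\equiv0$ if $T=0$. Liang's rule $d_n^*$ selects a maximizer of $\varphi_i^*(X_i)$, breaking ties at random. Write $\lambda^*=1-\varphi^*$.

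Intervals of counts consist of nonnegative integers. The sums of $f,f_n,h,h_n,h^*,e$ over an interval $I$ are denoted by $F(I),F_n(I),H(I),H_n(I),H^*(I),e(I)$.

A *block* of an antitonic regression is a maximal interval on which it is constant. The weighted sum of data minus fit is zero over a block, nonpositive over an initial segment of a block, and nonnegative over a final segment (Barlow et al., 1972, Chapter 1). Consequently,
$$h^*(u)\ge \frac{H_n[u,v)}{v-u}\quad\text{for all }v>u,\text{ if }u\text{ starts a block of }h^*.\tag{3.1}$$
Averaging from $y$ to the end of its block, and using that $h$ is nonincreasing, gives
$$h^*(y)\le h(y)+M(y),\qquad M(y)=\sup_{v>y}\frac{\max\{e[y,v),0\}}{v-y}.\tag{3.2}$$

**Lemma 3.1.** Let $0\le s<1$, and suppose that $U=\inf\{x:\lambda^*(x)\le s\}$ is finite. Then $U<T$, the point $U$ starts a block of $h^*$, and
$$h^*(U)\le h^*(v)+sH^*[U,v),\qquad U<v\le T.\tag{3.3}$$

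*Proof:* The definition of $\varphi^*$ gives $U<T$. On $[0,T)$, the function $\lambda^*$ is the antitonic regression of $1-h^*(x+1)/h^*(x)$ with weights $h^*(x)$. The point $U$ starts one of its blocks, which gives (3.3). If $U>0$, then $U-1$ ends one of its blocks. Thus $1-h^*(U)/h^*(U-1)\ge\lambda^*(U-1)>0$. ∎

**Lemma 3.2.** Let $0<\sigma\le1$, and let $V$ be the number of $x<T$ with $\lambda^*(x)\ge\sigma$. For $u\le y<V$,
$$h_n(V)+\sigma H_n[u,V)\le\max_{u<v\le V}\frac{H_n[u,v)}{v-u},\tag{3.4}$$
$$H_n[y,V)\le\exp\{1-\sigma(y-u)\}\,H_n[u,V).\tag{3.5}$$

*Proof:* Since $V-1$ ends a block of $\lambda^*$,
$$h^*(x)-h^*(V)\ge\sigma H^*[x,V),\qquad x<V.\tag{3.6}$$
Hence $V$ starts a block of $h^*$, and every earlier block of $h^*$ has length at most $1/\sigma$. Let $v-1$ be the last point of the block containing $u$. By (3.1) and (3.6),
$$h_n(V)\le h^*(V)\le\{1-\sigma(v-u)\}h^*(u)-\sigma H_n[v,V).$$
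The factor in braces is nonnegative, and $h^*(u)\le H_n[u,v)/(v-u)$. This proves (3.4).

Inequality (3.6) also gives $H^*[x+1,V)\le(1-\sigma)H^*[x,V)$. Let $y'$ start the block containing $y$, so that $y-y'\le1/\sigma$. If $y'<u$, then (3.5) is trivial. Otherwise it follows from
$$H_n[y,V)\le H^*[y',V)\le(1-\sigma)^{y'-u}H^*[u,V)\le(1-\sigma)^{y'-u}H_n[u,V).\qquad∎$$

**Remark 3.1.** If the smallest past count is $t$, then $h^*$ is constant on $[0,t]$. It follows that $\varphi^*(x)\ge t/(t+1)$ for every $x$. For example, let $r=30$, let the prior be concentrated at $1/2$, and let $n=10^6$. Since $P\{X\le2\}=132.25\cdot2^{-30}$, with probability greater than $0.87$ the estimate is at least $3/4$ at every $x$.

The second rule omits the first regression and uses the weights $f_n$. Put $Q_n(I)=\sum_{y\in I}a(y)h_n(y+1)$ and
$$\tilde\varphi(x)=\min_{v\ge x}\max_{u\le x}\frac{Q_n[u,v]}{F_n[u,v]},$$
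where $0/0=0$ and a positive number divided by zero is $\infty$. This function is nondecreasing, and taking $v\ge T$ shows that it is at most one. It is essentially the negative binomial form of the estimator of Jana et al. (2023). Let $\tilde d_n$ select a maximizer of $\tilde\varphi_i(X_i)$.

## 4. UPPER BOUNDS FOR THE REGRET

**Theorem 4.1.** For all $n\ge1$ and $k\ge2$,
$$\sup_GR(G,d_n^*)\le C\min(1,k/n)^{1/\beta},\qquad \sup_GR(G,\tilde d_n)\le C\min(1,k/n)^{1/2}.$$

The proof rests on bounds for the probability that an estimate and the posterior mean lie on opposite sides of a given gap. We establish these first.

For an interval $I$, let $D(I)$ be the supremum of $|F_n(J)-F(J)|$ over its subintervals $J$. Since $1/a$ is nonincreasing, summation by parts gives
$$|e(J)|\le D(I)/a(\min J),\qquad J\subset I.\tag{4.1}$$
For a count $b$ and $0<\eta\le1$, put
$$\Gamma(b,\eta)=\sup\{F(I):\ b\in I,\ D(I)>\eta F(I)\},\qquad\sup\emptyset=0.$$

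**Lemma 4.1.** For every distribution of the counts,
$$ED(I)\le C\sqrt{F(I)/n},\qquad E\Gamma(b,\eta)\le C/(n\eta^2).$$

*Proof:* Given $N=nF_n(I)$, the observations in $I$ form a sample from the conditional distribution on $I$. Let $\kappa$ be the Kolmogorov distance between that distribution and its empirical version. Then
$$D(I)\le2N\kappa/n+|N/n-F(I)|.$$
The inequality of Dvoretzky, Kiefer and Wolfowitz (1956), $P\{\kappa>y\mid N\}\le C\exp(-2Ny^2)$, gives the first assertion. Together with Bernstein's inequality for $N$, it also gives
$$P\{D(I)>t\}\le C\exp(-cnt^2/\mu)\qquad\text{if }F(I)\le\mu\text{ and }0<t\le\mu.$$

Let $I_j$ be the union of the intervals that contain $b$ and have probability at most $2^{-j}$. Then $F(I_j)\le2^{1-j}$, so
$$E\Gamma(b,\eta)\le\sum_{j\ge0}2^{-j}P\{D(I_j)>\eta2^{-j-1}\}\le C\sum_{j\ge0}2^{-j}\exp(-cn\eta^22^{-j})\le\frac C{n\eta^2}.\qquad∎$$

In the next three lemmas the prior is arbitrary, $X$ is the present count, $s$ and $t$ are real, and $\varepsilon>0$.

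**Lemma 4.2.** $P\{\lambda(X)\le s,\ \lambda^*(X)\ge s+\varepsilon\}\le C/(n\varepsilon^2)$.

*Proof:* Put $\sigma=s+\varepsilon$. We may assume that $0<s<\sigma\le1$ and that $b=\min\{x:\lambda(x)\le s\}$ exists. For $x\ge b$, (2.2) gives $f(x+1)\ge\varepsilon f(x)$. Hence
$$P\{X\ge\max(b,T)\}\le P\{X>T\}/\varepsilon\le1/(n\varepsilon).$$
The rest of the probability is $EF[b,V)$, with $V$ as in Lemma 3.2. By Lemma 4.1, it suffices to show that $F[b,V)\le\Gamma(b,\eta)$ when $\eta/\varepsilon$ is a sufficiently small constant.

Suppose instead that $\mu=F[b,V)>\Gamma(b,\eta)$. By (2.2),
$$D:=D([b,V])\le(r+1)\eta\mu.$$
Put $u=\max\{b,\lfloor\min(V,1/\sigma)/2\rfloor\}<V$. If $u>b$, then $2u\le V$, and $f(y+u)\ge(1-s)^uf(y)\ge f(y)/2$ for $b\le y<u$. In every case, therefore, $F[u,V)\ge\mu/3$, and so $F_n[u,V)\ge\mu/4$.

Cut $[u,V)$ into consecutive pieces of length $u+1$, the last possibly shorter, numbered from $j=0$. On piece $j$ we have $a\le C(j+1)^{r-1}a(u)$. If $V\le1/\sigma$, there are at most two pieces. Otherwise $\sigma(u+1)\ge1/2$, and (3.5) bounds the $H_n$-sum of piece $j$ by $\exp(1-j/2)H_n[u,V)$. Thus
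$$\mu\le Ca(u)H_n[u,V).$$

By (4.1), the right side of (3.4) is at most $h(u)+D/a(u)$. By (2.3) and (4.1),
$$h(u)\le h(V)+sH[u,V)\le h_n(V)+sH_n[u,V)+2D/a(u).$$
So (3.4) gives $\varepsilon a(u)H_n[u,V)\le3D$. Hence $\varepsilon\mu\le C\eta\mu$, a contradiction. ∎

Overestimation of $\varphi$ is responsible for the exponent $\beta$.

**Lemma 4.3.** $P\{\lambda(X)\ge s+\varepsilon,\ \lambda^*(X)\le s\}\le C/(n\varepsilon^\beta)$.

*Proof:* *Step 1: Reduction to a band.* The set $\{\lambda\ge s+\varepsilon\}$ is the union of the intervals $\{s+2^j\varepsilon\le\lambda<s+2^{j+1}\varepsilon\}$, $j\ge0$. Since $\sum_j2^{-j\beta}<\infty$, it suffices to treat $j=0$ for every $\varepsilon$. An unbounded band is treated by truncation and passage to the limit.

We may thus assume that $0\le s<\sigma=s+\varepsilon<1$, and restrict $X$ to a finite interval $[b_0,b]$ such that
$$\lambda\ge\sigma\text{ on }[0,b],\qquad\lambda\le2\sigma\text{ on }[b_0,b].\tag{4.2}$$
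Put $L=\lfloor\min(b,1/\sigma)/8\rfloor$ if $r\ge2$, and $L=0$ if $r=1$. With $U$ as in Lemma 3.1, the probability to be bounded is at most
$$E\big[F[U,b];\ L\le U\le b\big]+F[b_0,b]\,P\{U<L\}.\tag{4.3}$$

*Step 2: The first term.* We show that $F[U,b]\le\Gamma(b,\eta)$ on $\{L\le U\le b\}$, when $\eta/\varepsilon$ is a sufficiently small constant. Suppose instead that $\mu=F[U,b]>\Gamma(b,\eta)$, and put $\xi=\eta\mu/a(U)$. Then $D([U,v])\le\eta F[U,v]$ for all $v\ge b$.

By (4.1), $|e(J)|\le\xi$ for $J\subset[U,b]$. For $J\subset[b+2^j,b+2^{j+1})$, using $h(b)\le\mu/a(U)$, we get
$$|e(J)|\le\eta\,\frac{\mu+2^{j+1}a(b+2^{j+1})h(b)}{a(b+2^j)}\le C2^j\xi.$$
An interval $[y,v)$ with $y\le b+1$ meets only those dyadic pieces for which $2^j\le v-y$. Hence $M(y)\le C\xi$ for $U\le y\le b+1$.

Let $\ell=\lceil1/\sigma\rceil$, $v'=\min(b+1,T)$ and $v=\min(v',U+\ell)$. Since $s\ell\le2$, inequalities (3.1)–(3.3) give
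$$h(U)-\xi\le h^*(U)\le h(v)+sH[U,v)+C\xi.$$
But $h(U)-h(v)\ge\sigma H[U,v)$ by (2.3). Therefore
$$\varepsilon a(U)H[U,v)\le C\eta\mu.\tag{4.4}$$

If $T\le b$, then $F_n(T,b]=0$, so $F(T,b]\le\eta\mu$. Also $f(T)\le rf(T-1)$ and $U<T$. In every case, therefore, $\mu\le CF[U,v')$.

Cut $[U,v')$ into consecutive pieces of length $\ell$. By (4.2), piece $j$ has $H$-sum at most $\exp(-j)H[U,v)$. On this piece $a\le C(j+1)^{r-1}a(U)$. This is trivial for $r=1$, and for $r\ge2$ it follows from
$$y-U\le2(j+1)\min(b,1/\sigma)\le16(j+1)(U+1).$$
Summing gives $\mu\le Ca(U)H[U,v)$, which contradicts (4.4). By Lemma 4.1, the first term of (4.3) is at most $C/(n\varepsilon^2)$.

*Step 3: What $U<L$ requires.* Now assume that $r\ge2$ and $L\ge1$. Then $8L\le b$ and $\sigma L\le1/8$. From here on put $\mu=F[b_0,b]$ and $v=4L$.

We have $(1-2\sigma)^{v}\ge1/4$. So (4.2) gives $h(y)\le Ch(v)\exp(-\sigma y)$ on $[b_0,b]$, and hence
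$$\mu\le CL^rh(v).\tag{4.5}$$
It also gives $f(y+v)\ge f(y)/4$ for $b_0\le y<v$. Thus $F[v,b]\ge\mu/5$, and
$$\mu P\{T<v\}\le\mu\exp(-n\mu/5)\le C/n.\tag{4.6}$$

Put $\rho=\varepsilon L$ and $w=\lceil\varepsilon L^2\rceil$. Then $\rho\le1/8$, $w\le L$ and $s(w-1)\le\rho/8$. Define
$$A_u=\{H_n[u,u+w)\le(1-\rho/4)\,w\,h(u+w-1)\},\qquad Z=\frac{M(v)}{\sqrt{h(v)}}+s\sum_{y=w}^{v-1}\frac{M(y)}{\sqrt{h(y)}}.$$
We claim that
$$\{U<L,\ T\ge v\}\subset\bigcup_{u<L}A_u\ \cup\ \{Z\ge\rho\sqrt{h(v)}/2\}.\tag{4.7}$$

Suppose that $U<L$, that $T\ge v$, and that $A_U$ fails. Put $z=U+w-1<2L$. In (3.3), bound the first $w$ terms of $H^*[U,v)$ by $h^*(U)$. With (3.1) and (3.2), this gives
$$(1-s-3\rho/8)h(z)\le(1-sw)h^*(U)\le h(v)+sH(z,v)+M(v)+s\sum_{z<y<v}M(y).$$
On the other hand, $\sigma H[z,v)\le h(z)-h(v)$, so
$$(1-s)h(z)-h(v)-sH(z,v)\ge\frac\varepsilon\sigma\{h(z)-h(v)\}\ge\frac\varepsilon\sigma\{1-\exp(-2\sigma L)\}h(z)\ge\rho h(z).$$
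Thus $M(v)+s\sum_{z<y<v}M(y)\ge\rho h(z)/2$. Dividing by $\sqrt{h(z)}$ proves (4.7).

*Step 4: The probabilities in (4.7).* By the Cauchy–Schwarz inequality, $M(y)^2\le\sum_{i\ge0}e(y+i)^2/(i+1)$. Since $Ee(x)^2\le h(x)/(na(x))$ and $r\ge2$,
$$EM(y)^2\le Ch(y)\,y^{3/2-r}/n,\qquad y\ge1.$$
Minkowski's inequality and $s\le1/L$ give
$$(nEZ^2)^{1/2}\le C\Big(L^{3/4-r/2}+L^{-1}\sum_{y=w}^{4L}y^{3/4-r/2}\Big)\le\begin{cases}CL^{3/4-r/2},&r=2,3,\\ CL^{-1}w^{7/4-r/2},&r\ge4.\end{cases}$$
Apply Markov's inequality and (4.5), using $L^2\le w/\varepsilon$ when $r\ge4$. The result is
$$\mu P\{Z\ge\rho\sqrt{h(v)}/2\}\le CL^{r-2}\varepsilon^{-2}EZ^2\le Cn^{-1}\varepsilon^{-\max(2,r/2)}.\tag{4.8}$$

For the events $A_u$, put $\Delta=\rho w$, $j_0=\lfloor\Delta/8\rfloor$, and
$$S_u=\sum_{j=j_0}^{w-1}\frac{h_n(u+j)}{h(u+j)},\qquad W_u=\sum_{j=j_0}^{w-1}\frac1{a(u+j)}.$$
On $A_u$ we have $S_u\le w-\Delta/4\le ES_u-\Delta/8$. The variable $S_u$ is the mean of $n$ independent copies of a nonnegative variable $Y$ with $EY^2\le W_u/h(v)$. Such a mean falls $t$ or more below its expectation with probability at most $\exp\{-nt^2/(2EY^2)\}$ (Maurer, 2003). Hence
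$$P(A_u)\le C\Big(\frac{W_u}{n\Delta^2h(v)}\Big)^2.$$
A probability is at most its square root. The union bound and (4.5) therefore give
$$\mu P\Big(\bigcup_{u<L}A_u\Big)\le\frac{CL^r}{n\Delta^2}\Big(\sum_uW_u^2\Big)^{1/2}\le\frac{CL^r}{n\Delta^2}\sum_{j=j_0}^{w-1}(j+1)^{3/2-r},\tag{4.9}$$
where the last step is Minkowski's inequality.

If $r=2$, the last sum is at most $C\sqrt w$, and (4.9) is at most $C/(n\varepsilon^2)$. If $r\ge3$, the sum is at most $C(1+\Delta)^{5/2-r}$. Note that $\Delta\ge\varepsilon L$ and $\Delta\ge\varepsilon^2L^3$. For $3\le r\le6$,
$$\Delta^2\ge(\varepsilon L)^{(6-r)/2}(\varepsilon^2L^3)^{(r-2)/2}=\varepsilon^{1+r/2}L^r.$$
For $r\ge6$,
$$L^r\Delta^{-2}(1+\Delta)^{5/2-r}\le\varepsilon^{-2r/3}\Delta^{r/3-2}(1+\Delta)^{5/2-r}\le\varepsilon^{-2r/3}.$$
Thus (4.9) is at most $C/(n\varepsilon^\beta)$ in every case. With (4.6)–(4.8), this bounds the second term of (4.3). ∎

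**Lemma 4.4.** Each of the events $\{\varphi(X)\le t,\ \tilde\varphi(X)\ge t+\varepsilon\}$ and $\{\varphi(X)\ge t+\varepsilon,\ \tilde\varphi(X)\le t\}$ has probability at most $C/(n\varepsilon^2)$.

*Proof:* We may assume that $0\le t<t+\varepsilon\le1$. For $I=[u,v]$ put $I^+=[u,v+1]$ and $Q(I)=\sum_If\varphi$. Then $F(I^+)\le(r+1)F(I)$. Summation by parts gives
$$|Q_n(I)-Q(I)|=\Big|\sum_{y\in I}\frac{y+1}{y+r}(f_n-f)(y+1)\Big|\le D(I^+).$$

Fix $b$ with $\varphi(b)\le t$. If $x\le b$ and $\tilde\varphi(x)\ge t+\varepsilon$, then some $I=[u,b]$ containing $x$ has $Q_n(I)\ge(t+\varepsilon)F_n(I)$. Since $Q(I)\le tF(I)$, we get $\varepsilon F(I)\le2D(I^+)$. Hence
$$F[x,b]\le\Gamma\big(b,\varepsilon/(3r+3)\big).$$
Apply Lemma 4.1 and take the supremum over $b$. This bounds the first event.

For the second, let $b$ be the first point with $\varphi(b)\ge t+\varepsilon$. If $x\ge b$ and $\tilde\varphi(x)\le t$, then some $I=[b,v]$ containing $x$ has $Q_n(I)\le tF_n(I)$. Again $\varepsilon F(I)\le2D(I^+)$, so $F[b,x]$ satisfies the same bound. ∎

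**Proof of Theorem 4.1.** Write $Y_i=\varphi_i(X_i)$ and $\hat Y_i=\varphi_i^*(X_i)$. Suppose that $i$ maximizes $Y_i$, that $j$ is selected, and that $Y_i-Y_j>2\varepsilon$. There are two cases.

- If $\hat Y_j\le Y_i-\varepsilon$, then $\hat Y_i\le t$ and $Y_i\ge t+\varepsilon$, with $t=\max_{l\ne i}\hat Y_l$.
- Otherwise $Y_j\le t$ and $\hat Y_j\ge t+\varepsilon$, with $t=\max_{l\ne j}Y_l-2\varepsilon$.

For each fixed index, the corresponding threshold $t$ is independent of all observations from that population. Conditioning on $t$, applying Lemmas 4.2 and 4.3, and summing over the index gives
$$P\{\max_iY_i-Y_{\hat\imath}>2\varepsilon\}\le Ck/(n\varepsilon^\beta),\qquad0<\varepsilon\le1.$$
Integrating the smaller of this bound and one proves the first assertion, by (2.1). Lemma 4.4 gives the second in the same way. ∎

## 5. LOWER BOUNDS FOR THE REGRET

Both bounds of Theorem 4.1 are of exact order.

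**Theorem 5.1.** For all $n\ge1$ and $k\ge2$:

(a) every rule satisfies $\sup_GR(G,d_n)\ge c\min(1,k/n)^{1/2}$;

(b) Liang's rule satisfies $\sup_GR(G,d_n^*)\ge c\min(1,k/n)^{1/\beta}$.

For $r\ge3$, the exponent $1/\beta$ cannot be increased even if the constant may depend on the prior.

**Theorem 5.2.** For every $r\ge3$ and $k\ge2$ there is a product prior $G$ on $(0,1)^k$ such that
$$R(G,d_n^*)\ge n^{-1/\beta}(\log n)^{-4\beta-8}\qquad\text{for infinitely many }n.$$

Under this same prior, $\tilde d_n$ has regret $O(n^{-1/2})$. The next lemma produces the error in Liang's estimator. We write $\delta_p$ for the point mass at $p$.

**Lemma 5.1.** Let $r\ge3$ and $K\ge2$. There are $c_K>0$ and $\nu_K$, depending only on $K$ and $r$, with the following property. Let $0<\theta\le1/2$ and $\nu=n\theta\ge\nu_K$, and let $u$ be an integer with $1\le u\le(\log\nu)^3$. Put
$$\begin{aligned}m&=(\nu u^{r-1})^{1/(r+2)},&\rho&=1/m,&&\text{if }r\le6,\\ m&=u\nu^{1/r},&\rho&=(u/m)^{1/2},&&\text{if }r\ge7,\end{aligned}$$
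and put $p=1-1/m$ and $\varepsilon=\rho/m$. Then
$$u^{-2}\nu^{-1/\beta}\le\varepsilon\le\nu^{-1/\beta}.$$
Moreover, there is a set $\mathcal E$ of samples, specified by the frequencies $f_n(y)$, $y\ge u$, alone, such that:

(a) on $\mathcal E$, $\varphi^*(x)>p+K\varepsilon$ for every $x\ge m$;

(b) $P(\mathcal E)\ge c_K$ under the prior $(1-\theta)\delta_0+\theta\delta_p$.

*Proof:* The bounds on $\varepsilon$ follow by substitution. Limits below are taken as $\nu\to\infty$ and are uniform in $\theta$ and $u$. Note that $u^j/m\to0$ for every fixed $j$.

For $y\ge1$ we have $h(y)=\theta m^{-r}p^y$. Put $h_0=h(u)\asymp\theta m^{-r}$. Let $\mathcal E$ be the set on which $T>m$ and
$$H_n[u,v)\le\{1-(K+3)\rho\}(v-u)h_0\quad\text{for all }v>u,\tag{5.1}$$
$$H_n[u,v)\ge H[u,v)-\rho mh_0\quad\text{for all }v>u,\tag{5.2}$$
$$|h_n(y)-h(y)|\le\rho h_0\quad\text{for all }y>m.\tag{5.3}$$

Suppose that $\mathcal E$ holds and that $\lambda^*(x)\ge\sigma:=(1-K\rho)/m$ for some $x\ge m$. Then $V>m$ in Lemma 3.2. By (5.2), (5.3) and (2.3),
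$$h_n(V)+\sigma H_n[u,V)\ge(1-K\rho)\{h(V)+H[u,V)/m\}-2\rho h_0=\{1-(K+2)\rho\}h_0.$$
This contradicts (3.4) and (5.1), and proves (a).

For (b) we change the sampling law. Let $A$ be a large integer, depending only on $K$ and $r$. For $y\ge u$ define
$$\tilde h(y)=\min\{h(y),h(u+2A)\}\ \text{ if }r\le6,\qquad\tilde h(y)=h(y)\mathbf 1\{y\ge u+Au\}\ \text{ if }r\ge7.$$
Let $\tilde f=a\tilde h$ on $[u,\infty)$, let $\tilde f=f$ on $[1,u)$, and put the remaining mass at zero. Since $f(0)\ge1/2$, the Cauchy–Schwarz inequality gives
$$\chi^2:=\sum_y\frac{(\tilde f(y)-f(y))^2}{f(y)}\le3\sum_{y\ge u}a(y)\frac{(h(y)-\tilde h(y))^2}{h(y)}.$$
The right side is at most $C_Au^{r-1}h_0/m^2$ if $r\le6$, and at most $C_Au^rh_0$ if $r\ge7$. By the choice of $m$, in both cases $n\chi^2\le C_A'$.

Let $\tilde P$ denote sampling from $\tilde f$. Then
$$\tilde P(\mathcal E)^2\le(1+\chi^2)^nP(\mathcal E)\le\exp(C_A')P(\mathcal E).$$
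It therefore suffices to prove that $\tilde P(\mathcal E)\ge1/2$.

Put $\tilde e=h_n-\tilde h$ and $\tau^2=h_0u^{2-r}/n$. The interval $[2^ju,2^{j+1}u)$ has $\tilde f$-probability at most $C(2^ju)^rh_0$. Apply Lemma 4.1 and (4.1) to these intervals and sum over $j$. Since $r\ge3$,
$$\tilde E\sup_v|\tilde e[u,v)|\le C\tau.\tag{5.4}$$
Summing variances gives
$$\tilde E\sum_{y>m}\tilde e(y)^2\le C\tau^2(u/m)^{r-2}.\tag{5.5}$$
These constants do not depend on $A$.

We have $\tau\asymp\sqrt u\,h_0/m$ if $r\le6$, and $\tau\asymp uh_0$ if $r\ge7$. In both cases, $\tau$ and $\sum_{y\ge u}(h-\tilde h)(y)$ are $o(\rho mh_0)$, and the right side of (5.5) is $o(\rho^2h_0^2)$. Also $\tilde f=f$ beyond $m$, and $F(m,\infty)\ge c\theta$. Hence (5.2), (5.3) and $T>m$ all hold with $\tilde P$-probability tending to one. It remains to consider (5.1).

*The case $r\le6$.* For $y=u+j\le m$,
$$h(u+A)-\tilde h(y)\ge c\,h_0\max(j,2A)/m,\qquad\tilde E\tilde e(y)^2\le\frac{h_0}{na(u)}\le\frac{Ch_0^2}{m^2}.$$
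By Chebyshev's inequality and the union bound, $h_n(y)\le h(u+A)$ for all these $y$, except with probability $C/A\le1/4$. For $y>m$ the same inequality follows from (5.3). Finally, $h(u+A)\le(1-A\rho/2)h_0$. This gives (5.1) when $A\ge2(K+3)$.

*The case $r\ge7$.* By (5.4), for large $A$ we have $\sup_v|\tilde e[u,v)|\le Auh_0/4$ with probability at least $3/4$. Put $j=v-u$. If $j\le Au$, then $H_n[u,v)=0$ almost surely. If $j>Au$, use $H[u,u+Au)\ge Auh_0/2$ to obtain
$$\frac{H_n[u,v)}{jh_0}\le\frac1j\sum_{i<j}p^i-\frac{Au}{4j}\le1-c\min(1,j/m)-\frac{Au}{4j}\le1-\min\{c,\sqrt{cA}\,\rho\}.$$
This gives (5.1) when $A$, and then $\nu$, are large.

In both cases $\tilde P(\mathcal E)\ge3/4-o(1)$. ∎

**Proof of Theorem 5.1.** Put $\theta=1/k$ and $G_i=(1-\theta)\delta_0+\theta\delta_{p_i}$. Making each competitor relevant with probability about $1/k$ is a device familiar from lower bounds for learning auctions; see Guo, Huang and Zhang (2019).

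(a) Let $p_i\in\{1/2,1/2+\varepsilon\}$, where $\varepsilon=c_0\min(1,k/n)^{1/2}$ and $c_0\le1/4$. Consider two configurations obtained from each other by exchanging unequal values $p_i$ and $p_j$. By convexity, the Kullback–Leibler divergence between their laws for the past data is at most $Cn\theta\varepsilon^2$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$.

Under every configuration, the present vector with ones at $i,j$ and zeros elsewhere has probability at least $c/k^2$. At this vector, if $p_i\ne p_j$, one posterior mean equals $1/2+\varepsilon$ and all the others are at most $1/2$. The probabilities of missing the best population under the two configurations sum to at least $1/2$. Average over all $2^k$ configurations and sum over the pairs $i<j$. The average regret is at least $c\varepsilon$.

(b) By (a), we may assume that $r\ge3$ and that $\nu=n/k$ exceeds any given constant. Apply Lemma 5.1 with $u=1$, so that $\varepsilon=(k/n)^{1/\beta}$. Give $\lfloor k/2\rfloor$ *superior* populations the value $p_i=p+\varepsilon<1$, and give the others $p_i=p$. A superior population with a positive count has posterior mean $p+\varepsilon$. The other populations always have posterior mean at most $p$.

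Some superior population has a positive count with probability at least $1-\exp(-1/6)>1/7$. By Lemma 4.3, some superior population has $\varphi_i^*(X_i)\ge p+K\varepsilon$ with probability at most $C/(K-1)^\beta$. Fix $K$ so that this is at most $1/14$.

By Lemma 5.1, each other population has $\varphi_i^*(X_i)>p+K\varepsilon$ with probability at least $cc_K/k$. These events are independent of one another and of the superior populations. So, with probability at least $c$, a superior population has a positive count and no superior population is selected. By (2.1), the regret is at least $c\varepsilon$. ∎

**Proof of Theorem 5.2.** We first perturb an arbitrary finitely supported product prior $G^0$ on $(0,1)^k$. For large $n$, put
$$\ell=\log n,\qquad u=\lceil\ell^2\rceil,\qquad\theta=\ell^{-4\beta-2}.$$
Take $m,p,\varepsilon$ from Lemma 5.1 with $K=2$. Define
$$G_1=(1-\ell^{-1})G_1^0+\ell^{-1}\delta_{p+\varepsilon},\qquad G_2=(1-\theta)G_2^0+\theta\delta_p,$$
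and leave the other priors unchanged. For large $n$, the point $p$ exceeds every support point of the $G_i^0$. Hence $\varphi_i\le p$ for $i\ge2$.

Counts generated by $G_2^0$ have an exponential tail, so they reach $u$ with probability $o(1/n)$. By coupling with the prior in Lemma 5.1(b), population 2 satisfies $P(\mathcal E)\ge c_K-o(1)$. Therefore
$$P\{\varphi_2^*(X_2)>p+2\varepsilon\}\ge c\theta.$$

For population 1 we have $P\{X_1\ge m\}\ge c/\ell$, while Lemma 4.3 gives
$$P\{\varphi_1^*(X_1)\ge p+2\varepsilon\}\le\frac C{n\varepsilon^\beta}\le C\theta u^{2\beta}\le C\ell^{-2}.$$
Let $p_0$ be the largest support point of $G_1^0$. Given $X_1=x\ge m$, the posterior odds against the new atom are at most $\ell(p_0/p)^m(1-p-\varepsilon)^{-r}$. This is $o(\varepsilon)$, because $m$ grows at least as fast as a power of $n$. Thus $\varphi_1(x)\ge p+\varepsilon/2$ for $x\ge m$.

By independence, with probability at least $c\theta/\ell$ population 1 is not selected, although its posterior mean exceeds all the others by at least $\varepsilon/2$. For all large $n$, therefore,
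$$R(G,d_n^*)\ge c\theta\varepsilon/\ell\ge2\gamma(n),\qquad\gamma(n)=n^{-1/\beta}(\log n)^{-4\beta-8}.$$

The new prior is again finitely supported, so the perturbation can be repeated at sample sizes $n_1<n_2<\cdots$. At step $j$, the total variation changes in the marginal priors sum to at most $2/\log n_j$. For $j\ge2$, choose $n_j$ so large that
$$\frac2{\log n_j}\le2^{-j}\min_{i<j}\frac{\gamma(n_i)}{n_i+2}.$$
The priors then converge in total variation to a product prior $G$ on $(0,1)^k$. By Remark 2.1, $R(G,d_{n_j}^*)\ge\gamma(n_j)$ for every $j$. ∎
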